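\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Beyond the $\sqrt{k}$ Rate for the Stochastic Order Oracle:\\ a Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a Stochastic Order Oracle and bounded, spherically symmetric gradient noise, Ruppert--Polyak averaging locates the minimizer of a strongly convex function with error of order $k^{-1/2}$ after $k$ comparisons. We determine how far this order can be improved. For every such noise law with $\E\|\xi\|^{-1}<\infty$, every fixed dimension $d\ge2$ and every smoothness $\beta\in[2,\infty]$, we find the minimax number of comparisons up to a constant factor. The order $k^{-1/2}$ can be beaten for some noise law if and only if $d<5-4/\beta$. In the plane the optimal error can be as small as $k^{-1}$ for twice differentiable functions and $k^{-2}$ for quadratics. For $d\ge5$ no noise law and no algorithm allow any gain. The optimal method compares the points of interest with a distant third point, instead of with each other. Up to logarithms, it needs no knowledge of the noise law when $d\ge3$. For $d=2$ we show that not knowing the law can cost a polynomial factor.
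\end{abstract}

\section{Introduction}

In preference-based optimization a method proposes two candidates, and a randomly chosen user says which is better. The Stochastic Order Oracle of Lobanov et al.~\cite{lobanov} models this feedback for the problem
$$
\min_{x\in\R^d}\{f(x)=\E_\xi f(x,\xi)\},
$$
where $f$ is smooth and strongly convex. The oracle orders $f(x,\xi)$ and $f(y,\xi)$ for one fresh sample $\xi$.

The method of \cite{lobanov} compares two nearby points and uses the answer as the sign of a stochastic directional derivative. Smirnov et al.~\cite{smirnov} add Ruppert--Polyak averaging and study the limiting covariance of $\sqrt k(\overline x_k-x^*)$. They assume that the gradient noise is additive, bounded and spherically symmetric. Since $k^{-1/2}$ is the usual statistical rate, one might expect that only the covariance remains to be improved.

We show that this expectation is correct for $d\ge5$ and can fail by a power of $k$ in lower dimensions. Both boundedness and symmetry play a role. Boundedness means that, as a candidate gets worse, there is a moment when the last user stops preferring it. This moment can sometimes be located much more accurately than an even split of the votes. Spherical symmetry allows measurements of this kind, made along different directions, to be combined into an estimate of the gradient. It also makes the noise mass near a supporting hyperplane thinner as $d$ grows, which produces the threshold.

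\subsection{Our Contribution}
\begin{itemize}
\item We give matching upper and lower bounds on the number of comparisons for every noise law admitted in \cite{smirnov}, with no logarithmic gap in accuracy or confidence (Theorem~\ref{t1}).
\item We show that the uniform law on a sphere gives the best possible rate, $k^{-\max\{1/2,\;2(1-1/\beta)/(d-1)\}}$ (Theorem~\ref{t2}). For finite $\beta$, comparisons of nearby points cannot produce this gain (Proposition~\ref{p1}).
\item We show that adaptation to an unknown noise law costs only logarithms for $d\ge3$, and can cost a power of the accuracy for $d=2$ (Theorem~\ref{t3}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec2} presents the method and states the results. Section~\ref{sec3} works out examples, and Section~\ref{sec4} concludes. All proofs are in the Appendix.

\subsection{Main assumptions and notations}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis, and $x^*$ is the minimizer of $f$. We fix $d\ge2$, $0<\mu<L$, $M>0$ and $\beta\in[2,\infty]$. Unless stated otherwise, the positive constants $c,C$, the constants hidden in $\asymp$, and the meaning of ``small $\eps$'' depend only on these parameters, on $\Delta$, and on an upper bound for $\alpha$ below.

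\begin{assum}\label{as1}
The function $f$ is twice continuously differentiable, $\mu I\preceq\nabla^2f\preceq LI$, and $\|x^*\|\le1$. If $2<\beta<\infty$, then $f\in C^\ell$ for $\ell=\lceil\beta\rceil-1$, and for all $x,z$ the value $f(x+z)$ differs from the Taylor polynomial of degree $\ell$ at $x$ by at most $M\|z\|^\beta$. If $\beta=\infty$, then $f$ is quadratic.
\end{assum}

The case $\beta=2$ is the class of \cite{smirnov} with a normalized initial distance. There the Taylor condition holds automatically with $\ell=1$ and $M=L/2$, and we use these values.

\begin{assum}\label{as2}
We have $\nabla f(x,\xi)=\nabla f(x)+\xi$. The samples are independent and identically distributed, their law is spherically symmetric, $\|\xi\|\le\Delta$, and $\alpha=\E\|\xi\|^{-1}<\infty$.
\end{assum}

Both assumptions are in force throughout.

\subsection{Related Works}

The closest works are \cite{lobanov,smirnov}, which build on Saha et al.~\cite{saha} and, for averaging, on Polyak and Juditsky~\cite{pj}. They describe particular algorithms at the scale $k^{-1/2}$ and prove no oracle lower bounds. We do not use their covariance formulas.

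Lower bounds are known for other comparison models. Jamieson et al.~\cite{jnr}, Chayti et al.~\cite{chayti} and Chen et al.~\cite{chen} let the error probability depend on the gap between the function values. Lobanov~\cite{focus} treats exact comparisons. In our model the answer depends on the gap divided by the distance between the points, which leads to different rates.

It is classical that a location parameter can be estimated faster than $k^{-1/2}$ under irregular noise, and that the Hellinger distance governs such rates \cite{lecam}. Kipnis and Duchi~\cite{kd} show that fast rates survive one-bit quantization for a scalar uniform law. Adaptation to an unknown law in location estimation is studied by Compton and Valiant~\cite{cv} and, through dyadic quantiles, by Wang and Gao~\cite{wg}. The additional difficulty here is that $f$ is unknown: a comparison that reaches the edge of the noise involves an unknown value of $f$ far from $x^*$. Our anchor construction cancels this value.

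We also use noisy bisection \cite{kk}, the reduction of optimization to tests of derivative signs \cite{rs}, and high-order differences and localized perturbations in the manner of Polyak and Tsybakov~\cite{pt}.

\section{Algorithm and Convergence Results}\label{sec2}

\subsection{Stochastic Order Oracle}

The oracle returns $\phi(x,y,\xi)=\mathsf{sign}[f(x,\xi)-f(y,\xi)]$. For $x\ne y$, Assumption~\ref{as2} gives
\begin{equation}\label{oracle}
\mathbb P\{\phi(x,y,\xi)=1\}=G(T(x,y)),\qquad
T(x,y)=\frac{f(y)-f(x)}{\|y-x\|},\qquad
G(t)=\mathbb P\{\langle\xi,\mathbf e_1\rangle>t\}.
\end{equation}
A method may be randomized and may choose each pair anywhere in $\R^d$, using all earlier answers. Let $N(\eps,p)$ be the least budget of comparisons with which a method that knows the noise law achieves $\mathbb P\{\|\hat x-x^*\|>\eps\}\le p$ for every $f$ satisfying Assumption~\ref{as1}.

Our method is a sign descent,
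\begin{equation}\label{algorithm}
x_{\mathrm{new}}=x-\frac{\tau}{L}\sum_{i=1}^d\sigma_i\mathbf e_i,\qquad
\sigma_i\in\{-1,1\},\qquad \sigma_i\,\partial_if(x)\ge-\tau .
\end{equation}
It starts at $0$ and halves the tolerance $\tau$ every $\lceil24dL/\mu\rceil$ steps. The new part is the computation of the signs. For orthonormal $u,v$, put $x^\pm=x\pm hv$ and
$$
D(h)=\frac{f(x^+)-f(x^-)}{2h}.
$$
We compare each of $x^\pm$ with an \emph{anchor} on a hyperbola with foci $x^\pm$:
\begin{equation}\label{anchor}
y=x+\theta s\,v+\sqrt{(1-\theta^2)(s^2-h^2)}\,u,\qquad |\theta|\le\tfrac12,\quad s>h .
\end{equation}
The distances are $R^\pm=\|y-x^\pm\|=s\mp\theta h$. With $T^\pm=T(x^\pm,y)$, for every number $b$ we have
\begin{equation}\label{identity}
2h\,\big(D(h)-b\theta\big)=R^-(T^--b)-R^+(T^+-b).
\end{equation}
We take $b$ to be a slope at which the oracle is especially sensitive, and slide the anchor along the hyperbola until $T^-\approx b$. By \eqref{identity}, testing $T^+$ against $b$ then tests $D(h)$ against $b\theta$, whatever the value of $f(y)$. A bisection over $\theta$ finds $D(h)/b$.

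\subsection{Main Results}

\subsubsection{Optimal Complexity for a Given Noise Law}

Put $\rho(\eps)=\eps^{1/(\beta-1)}$, with $\rho=1$ for $\beta=\infty$. Call $[a,b]\subset[0,\Delta]$, $a<b$, \emph{$\eps$-admissible} if
$$
b-a\le\eps\min\{1,\rho(\eps)/b\}.
$$
Up to constants, this is how much a slope of size $b$ must be allowed to change when the minimizer is moved by $\eps$. Define
$$
\Gamma(a,b)=\sqrt{G(a)}-\sqrt{G(b)},\qquad
\omega(\eps)=\sup\{\Gamma(a,b):[a,b]\text{ is $\eps$-admissible}\}.
$$

\begin{teo}\label{t1}
For all small $\eps$ and all $0<p\le1/8$,
$$
N(\eps,p)\asymp\frac{\log(1/p)}{\omega(\eps)^2}.
$$
\end{teo}

The noise need not have a density. Three lemmas lead to the theorem. The first shows that spherical symmetry makes coarse tests polynomially cheaper than fine ones. This is why our nested searches lose no logarithms.

\begin{lem}\label{l1}
Let $0\le a'\le a<b$ and $K\ge1$.
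\begin{enumerate}
\item[(a)] $G$ is continuous and strictly decreasing on $\{t\ge0:G(t)>0\}$, and $\frac1\pi\min\{b/\Delta,1\}\le\frac12-G(b)\le Cb$. For $d\ge3$, it is convex and $C$-Lipschitz on $[0,\infty)$.
\item[(b)] $G(a')-G(b)\ge\frac12\big(\frac{b-a'}{b-a}\big)^{1/2}(G(a)-G(b))$ and $\Gamma(a',b)\ge\frac12\big(\frac{b-a'}{b-a}\big)^{1/4}\Gamma(a,b)$.
\item[(c)] $\omega(K\eps)\le\lceil K^2\rceil\omega(\eps)$. If $K\eps\le1$, then $\omega(K\eps)\ge cK^{1/4}\omega(\eps)$ and $c\eps\le\omega(\eps)\le C\eps^{1/4}$.
\end{enumerate}
\end{lem}

The second lemma analyzes the anchor. Put $\chi=8L/\mu$ and $\Lambda=5\chi^2/\mu$.

\begin{lem}\label{l2}
Let $0\le a<b$, $\Gamma(a,b)>0$, $\delta\ge b-a$, $\hat b\le b\le\chi\hat b$ and $p\le1/2$. Suppose that $\|\nabla f(x)\|\le\hat b/8$ and $0<h\le\mu\hat b/(16L^2)$. Then $C\,\Gamma(a,b)^{-2}\log(1/p)$ comparisons suffice to estimate $D(h)/b$ within $2\Lambda\delta/h$, with probability at least $1-p$.
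\end{lem}

The third lemma supplies the signs in \eqref{algorithm}. Put $A=8d\sqrt{L/\mu}$.

\begin{lem}\label{l3}
Let $0<\tau\le1$, $\|\nabla f(x)\|\le A\tau$, $\|v\|=1$ and $p\le1/2$. Then $C\omega(\tau)^{-2}\log(1/p)$ comparisons suffice to find $\sigma\in\{-1,1\}$ such that $\sigma\langle\nabla f(x),v\rangle\ge-\tau$ with probability at least $1-p$.
\end{lem}

\subsubsection{The Dimension Threshold}

We say that the noise has an \emph{edge of order $\kappa$} if, for some $\Delta_0\le\Delta$, we have $G(\Delta_0)=0$ and $-G'(t)\asymp(\Delta_0-t)^{\kappa-1}$ on $(0,\Delta_0)$. In statements about such laws the constants may depend on the law. The uniform law on a sphere has $\kappa=(d-1)/2$, and the uniform law on a ball has $\kappa=(d+1)/2$. Put
$$
q(\kappa)=\min\Big\{2,\ \frac{\kappa}{1-1/\beta}\Big\}.
$$

\begin{teo}\label{t2}
Let $\eps$ be small and $p\le1/8$.
\begin{enumerate}
\item[(i)] If the noise has an edge of order $\kappa$, then $N(\eps,p)\asymp\eps^{-q(\kappa)}\log(1/p)$.
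\item[(ii)] For every noise law, $N(\eps,p)\ge c\,\eps^{-q((d-1)/2)}\log(1/p)$.
\end{enumerate}
Consequently, a law with $N(\eps,1/8)=o(\eps^{-2})$ exists if and only if $d<5-4/\beta$. If $d\ge5-4/\beta$, then $N(\eps,p)\asymp\eps^{-2}\log(1/p)$ for every law.
\end{teo}

\subsubsection{Unknown Noise Law}

\begin{teo}\label{t3}
Let $\eps$ be small and $p\le1/8$.
\begin{enumerate}
\item[(i)] There is a method that knows only the bound $\Delta$ about the noise and has the following property. If $d\ge3$, or if $d=2$ and the noise has an edge of some order, then with probability at least $1-p$ it returns an $\eps$-accurate point after at most
$$
C\,\omega(\eps)^{-2}\log^2(1/\eps)\,\log\frac{\log(1/\eps)}{p}
$$
comparisons.
\item[(ii)] Let $d=2$, $\beta=\infty$ and $\Delta=4$. There is a finite family of noise laws, depending on $\eps$ and with $\alpha$ bounded by an absolute constant, each of which has $N(\eps,1/16)\le C\eps^{-9/5}$. Any single method that is $\eps$-accurate with probability $15/16$ for all $f$ and all these laws needs a budget of at least $c\eps^{-2}$.
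\end{enumerate}
\end{teo}

\subsubsection{Convergence comparison}

The algorithms of \cite{lobanov,smirnov} compare points at distance $2\gamma$, where $\gamma$ is a small smoothing parameter. No choice of directions, step sizes or averaging lets such a method exploit an edge.

\begin{prop}\label{p1}
Let $\beta<\infty$, and let $G$ be Lipschitz near zero, as it is for $d\ge3$ and for every law with an edge. There are $\gamma_0,c,\eps_0>0$, depending on the law, such that every method restricted to pairs with $\|x-y\|\le\gamma_0$ needs at least $c\eps^{-2}\log(1/p)$ comparisons for $\eps\le\eps_0$ and $p\le1/8$.
\end{prop}

\section{Examples}\label{sec3}

The following rates are consequences of Theorem~\ref{t2}; we report no simulations. The table gives the minimax error after $k$ comparisons, at fixed confidence, for noise uniform on a sphere. No other noise law gives a better order.

\begin{center}
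\begin{tabular}{lcccc}
\toprule
 & $\beta=2$ & $\beta=3$ & $\beta=5$ & quadratics\\
\midrule
$d=2$ & $k^{-1}$ & $k^{-4/3}$ & $k^{-8/5}$ & $k^{-2}$\\
$d=3$ & $k^{-1/2}$ & $k^{-2/3}$ & $k^{-4/5}$ & $k^{-1}$\\
$d=4$ & $k^{-1/2}$ & $k^{-1/2}$ & $k^{-8/15}$ & $k^{-2/3}$\\
$d\ge5$ & $k^{-1/2}$ & $k^{-1/2}$ & $k^{-1/2}$ & $k^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The experiments of \cite{smirnov} use planar quadratics, where the possible gain is largest. For noise uniform on the unit circle, $G(1)=0$ and $G(1-\delta)\sim\sqrt{2\delta}/\pi$. Thus $k$ comparisons resolve slopes near $1$ to within order $k^{-2}$, but slopes near $0$ only to within order $k^{-1/2}$. A gain also occurs with a bounded noise density: for noise uniform on a disc, the optimal error on planar quadratics is of order $k^{-2/3}$.

\section{Conclusion}\label{sec4}

Under the noise assumptions of \cite{smirnov}, the function $\omega$ determines the complexity of optimization with the Stochastic Order Oracle. The order $k^{-1/2}$ is optimal for every noise law exactly when $d\ge5-4/\beta$. Two questions remain outside our results:
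\begin{itemize}
\item the optimal dependence of the constants on $d$ and $L/\mu$, which we treat as fixed;
\item how much of the gain survives when additivity or spherical symmetry holds only approximately.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{l1}}

(a) Let $R$ be the length of the projection of $\xi$ on the first two coordinates. This projection is rotation invariant, so for $t\ge0$
$$
G(t)=\E F_R(t),\qquad F_r(t)=\frac1\pi\arccos\min\{t/r,1\}.
$$
For $d\ge3$ the ratio $R^2/\|\xi\|^2$ is independent of $\|\xi\|$ and has the $\mathrm{Beta}(1,(d-2)/2)$ law. For $d=2$ it equals $1$. In both cases $\E R^{-1}\le C$. Continuity and strict monotonicity follow from the formula. The two bounds follow from $z\le\arcsin z\le\pi z/2$ on $[0,1]$.

A coordinate of a uniform unit vector has density $c_d(1-t^2)^{(d-3)/2}$ on $(-1,1)$. For $d\ge3$ this is nonincreasing in $|t|$. Hence $-G'$ is nonincreasing on $[0,\infty)$ and at most $c_d\alpha$.

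(b) We claim that $(F_r(t)-F_r(b))/F_b(t)$ is nonincreasing on $[0,b)$ for every $r>0$. If $r>b$, it is the average over $s\in[t,b]$ of the decreasing function $\sqrt{(b^2-s^2)/(r^2-s^2)}$ with weight $(b^2-s^2)^{-1/2}$. If $r\le b$, it vanishes for $t\ge r$, and for $t<r$ its logarithmic derivative is
$$
\frac1{\sqrt{b^2-t^2}\arccos(t/b)}-\frac1{\sqrt{r^2-t^2}\arccos(t/r)}\le0 .
$$
This proves the claim. Averaging over $R$ gives $G(a')-G(b)\ge\lambda(G(a)-G(b))$, where $\lambda=F_b(a')/F_b(a)\ge1$. Since $\sqrt2\le\arccos z/\sqrt{1-z}\le\pi/2$ on $[0,1)$, we have $\lambda\ge\frac12\sqrt{(b-a')/(b-a)}$. The bound on $\Gamma$ follows from $\sqrt{g+\lambda z}-\sqrt g\ge\sqrt\lambda(\sqrt{g+z}-\sqrt g)$ for $g,z\ge0$.

(c) Cutting a $K\eps$-admissible interval into $\lceil K^2\rceil$ equal parts gives $\eps$-admissible intervals, because $\rho(K\eps)\le K\rho(\eps)$. As $\Gamma$ is additive, this proves the first bound.

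For $\eps\le1$ we have $\rho(\eps)\ge\eps$, so $[0,\min\{\eps,\Delta\}]$ is $\eps$-admissible. By (a), $\omega(\eps)\ge c\eps$. Now let $[a,b]$ be $\eps$-admissible with length $\delta$. By (a) and (b),
$$
\Gamma(a,b)\le2(\delta/b)^{1/4}\Gamma(0,b)\le C\delta^{1/4}b^{3/4},
$$
so $\omega(\eps)\le C\eps^{1/4}$. If $K\delta>b$, the same display gives $\Gamma(a,b)\le CK^{3/4}\eps\le CK^{-1/4}\omega(K\eps)$. If $K\delta\le b$, then $[b-K\delta,b]$ is $K\eps$-admissible, and (b) gives $\Gamma(a,b)\le2K^{-1/4}\omega(K\eps)$. \qed

\subsection{Proof of Lemma~\ref{l2}}

\subsubsection{Two subroutines}

\textbf{Interval test.} Let $\Gamma(a,b)>0$. Repeat one comparison $n=\lceil2\Gamma(a,b)^{-2}\log(1/p)\rceil$ times, and apply the likelihood ratio test between the success probabilities $G(a)$ and $G(b)$. The sum of its two error probabilities is at most the Hellinger affinity $\sum\sqrt{PQ}$ of the two product laws, which is at most $(1-\Gamma(a,b)^2/2)^n\le p$.

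Report ``$T<b$'' if the test selects $G(a)$, and ``$T>a$'' otherwise. The test thresholds the number of successes, and $G$ is monotone. So for every value of the slope $T$, the report is true with probability at least $1-p$. Running the test requires only the numbers $G(a)$ and $G(b)$.

\textbf{Bisection.} Let $z$ be an unknown point of a known interval $J$, and let $t_0>0$. Suppose that for all $m\in J$, $t\in[t_0,|J|]$ and $p\le1/2$, we can use $Q\sqrt{t_0/t}\log(1/p)$ comparisons to report either ``$z\le m+t$'' or ``$z\ge m-t$'', with failure probability at most $p$. Then $CQ\log(1/p)$ comparisons locate $z$ within $2t_0$, with failure probability at most $p$.

Indeed, while the current bracket has length $l>4t_0$, test its midpoint with $t=l/4$. This leaves a bracket of length $3l/4$. Return the last midpoint. The $i$-th test from the end has $t\ge(4/3)^{i-1}t_0$, and we give it failure probability $2^{-i}p$. The costs sum to at most $CQ\log(1/p)$. The number of tests is at most $C\log(2+|J|/t_0)$.

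\subsubsection{Geometry of the anchor}

For a unit vector $w$ and any point $z$, we have $T(z,z+rw)=\int_0^1\langle\nabla f(z+trw),w\rangle\,dt$. Hence
\begin{equation}\label{ray}
\frac\mu2\le\frac{\partial}{\partial r}T(z,z+rw)\le\frac L2,\qquad
\lim_{r\downarrow0}T(z,z+rw)=\langle\nabla f(z),w\rangle .
\end{equation}
Fix $|\theta|\le1/2$, and let $s$ in \eqref{anchor} range over $J=[\hat b/L,\,4\chi\hat b/\mu]$. Then $h\le\mu s/(16L)$ and $31s/32\le R^\pm\le33s/32$. On the segment $[x^-,x^+]$ we have $\|\nabla f\|\le3\hat b/16$. In particular $|D(h)/b|\le1/2$.

Write $y=x^-+rw$, where $r=R^-$ and $w=w(s)$ is a unit vector in the plane of $u,v$. Differentiating $\langle w,v\rangle=(\theta s+h)/(s+\theta h)$ gives
$$
\|w'\|=\frac{h\sqrt{1-\theta^2}}{r\sqrt{s^2-h^2}}\le\frac{2h}{rs}.
$$
Also $\|\nabla f(y)\|\le3\hat b/16+Lr\le2Lr$. Since $T^-=(f(x^-+rw)-f(x^-))/r$ and $r'=1$, the derivative $dT^-/ds$ equals the radial derivative in \eqref{ray} plus $\langle\nabla f(y),w'\rangle$. The last term has absolute value at most $4Lh/s\le\mu/4$. Therefore
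\begin{equation}\label{mono}
\mu/4\le dT^-/ds\le L\quad\text{on }J.
\end{equation}
By \eqref{ray}, at the left end of $J$ we have $T^-\le\frac3{16}\hat b+\frac{33}{64}\hat b<b$. At the right end, $T^-\ge-\frac3{16}\hat b+\frac{31}{16}\chi\hat b>b$. So $T^-=b$ at a unique $s^*\in J$.

\subsubsection{The nested search}

Write $\Gamma=\Gamma(a,b)$. For $\delta\le t\le\chi b$, Lemma~\ref{l1}(b) with $a'=\max\{b-t,0\}$ gives $\Gamma(b-t,b)\ge c(t/\delta)^{1/4}\Gamma$. The interval test for $[b-t,b]$ therefore costs at most
\begin{equation}\label{cost}
C\,\Gamma^{-2}\sqrt{\delta/t}\,\log(1/p).
\end{equation}
Apply it to the pair $(x^-,y(s))$. By \eqref{mono}, the report ``$T^->b-t$'' implies $s^*\le s+4t/\mu$, and ``$T^-<b$'' implies $s^*\ge s$. Since $|J|\le4\chi b/\mu$, bisection applies. For any $t\in[\delta,b]$ it finds, at a cost of the form \eqref{cost}, a point $\hat s\in J$ with $|\hat s-s^*|\le8t/\mu$. At this point $|T^--b|\le\chi t$.

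Now apply the test for $[b-t,b]$ to the pair $(x^+,y(\hat s))$. Since $R^\pm\le5\chi b/\mu$, identity \eqref{identity} gives
$$
T^+>b-t\ \Longrightarrow\ \frac{D(h)}b\le\theta+\frac{\Lambda t}h,\qquad\quad
T^+<b\ \Longrightarrow\ \frac{D(h)}b\ge\theta-\frac{\Lambda t}h .
$$
Giving each of the two steps failure probability $p/2$, we obtain a test of $D(h)/b$ against $\theta$ at a cost of the form \eqref{cost}. Since $h/\Lambda\le b$, all tolerances between $\Lambda\delta/h$ and $1$ are available. Bisection over $\theta\in[-1/2,1/2]$ proves the lemma. \qed

\medskip
\textbf{A variant.} Every test for $[b-t,b]$ above can be replaced by the test for $[a,b]$, whose reports are at least as strong. The same accuracy is then obtained from $C\log^2(2+\hat b/\delta)$ interval tests. This variant needs $G(a)$, $G(b)$, $\hat b$ and $\delta$, but not $a$, $b$ or the rest of the noise law.

\subsection{Proof of Lemma~\ref{l3}}

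\textbf{Direct test.} For any $\tau>0$, take $h=\tau/L$. Then $T(x^-,x^+)=D(h)$ is within $\tau/2$ of $\langle\nabla f(x),v\rangle$. Let $\sigma$ be the opposite of the majority answer to repeated comparisons of $(x^-,x^+)$. If $|\langle\nabla f(x),v\rangle|\le\tau$, both signs are acceptable. Otherwise, by Lemma~\ref{l1}(a) and Hoeffding's inequality, $C\max\{1,\tau^{-2}\}\log(1/p)$ repetitions suffice. Here $C$ depends only on $\Delta$.

\textbf{Anchored test.} Take $\ell=1$ if $\beta=\infty$. Put
$$
W=2^\ell,\qquad c_1=\min\Big\{1,\frac\mu{16L^2},\frac1{2WM}\Big\},\qquad c_0=\frac{c_1}{4W\Lambda\ell\chi}.
$$
Suppose that we have $0\le a<b$ with $\Gamma(a,b)>0$ and a number $\hat b$ such that
\begin{equation}\label{req}
8A\tau\le\hat b\le b\le\chi\hat b,\qquad b-a\le\delta:=c_0\tau\min\{1,\rho(\tau)/\hat b\}.
\end{equation}
Let $h_0=c_1\min\{\rho(\tau),\hat b\}$. For $j=1,\dots,\ell$, use Lemma~\ref{l2} with failure probability $p/\ell$ to obtain an estimate $z_j$ of $D(jh_0/\ell)/b$.

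The weights $w_j=(-1)^{j-1}\binom\ell j$ satisfy $\sum_j|w_j|\le W$, and $\sum_jw_jS(j)=S(0)$ for every polynomial $S$ of degree less than $\ell$. For $h\le h_0$, the function $D(h)$ differs from such a polynomial, with constant term $\langle\nabla f(x),v\rangle$, by at most $Mh_0^{\beta-1}\le\tau/(2W)$. For quadratics the difference is zero. Since $\hat b\delta=c_0\tau h_0/c_1$,
$$
\Big|b\sum_jw_jz_j-\langle\nabla f(x),v\rangle\Big|\le\frac\tau2+\frac{2W\Lambda\ell\chi\hat b\delta}{h_0}=\tau .
$$
So the sign of $\sum_jw_jz_j$ is acceptable, with ties broken arbitrarily.

\textbf{Choice of the test.} Take a $\tau$-admissible interval with $\Gamma\ge\omega(\tau)/2$ and cut it into $\lceil1/c_0\rceil$ equal parts. One part $[a,b]$ has $\Gamma(a,b)\ge c\,\omega(\tau)$. If $b\ge8A\tau$, then \eqref{req} holds with $\hat b=b$, and the anchored test has the required cost. Otherwise $\omega(\tau)\le C\,\Gamma(0,b)\le C\tau$, and the direct test has the required cost. \qed

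\subsection{Proof of Theorem~\ref{t1}}

\subsubsection{Upper bound}

Let $B=8d^2/\mu$ and $e(x)=f(x)-f(x^*)$. Acceptable signs satisfy $\sigma_i\partial_if\ge|\partial_if|-2\tau$. By smoothness, one step of \eqref{algorithm} gives
$$
e(x_{\mathrm{new}})\le e(x)-\frac\tau L\Big(\|\nabla f(x)\|-\frac52d\tau\Big).
$$
If $\|\nabla f(x)\|\ge\frac72d\tau$, the gap decreases by at least $d\tau^2/L$. Otherwise $e(x)\le\|\nabla f(x)\|^2/(2\mu)\le\frac{49}8d^2\tau^2/\mu$, and then $e(x_{\mathrm{new}})\le B\tau^2$. A stage of $\lceil24dL/\mu\rceil$ steps thus takes $e\le4B\tau^2$ to $e\le B\tau^2$. Throughout the stage $e\le4B\tau^2$, so $\|\nabla f\|\le\sqrt{2Le}\le A\tau$, as Lemma~\ref{l3} requires.

Let $\tau_0=\eps\min\{1,\mu/(4d)\}$ and $\tau_i=2^i\tau_0$. Run the stages $i=i_0,\dots,0$, where $i_0\ge0$ is the least index with $4B\tau_{i_0}^2\ge L/2$. This is a valid start because $e(0)\le L/2$. At the end $\|x-x^*\|\le4d\tau_0/\mu\le\eps$.

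Divide the failure probability $2^{-i-1}p$ equally among the sign tests of stage $i$. There are at most $C$ stages with $\tau_i>1$, and in these we use the direct test. By Lemma~\ref{l1}(c), and since $\omega\le1$ and $\tau_{i_0}\le C$, every stage $i$ costs at most $C2^{-i/2}\omega(\eps)^{-2}(i+\log(1/p))$. Summing over $i$ proves the bound.

\subsubsection{Lower bound}\label{lower}

Let $f_0(x)=\frac{\mu+L}4\|x\|^2$, $f_1=f_0+g$ and $\rho=\rho(\eps)$. For $\beta=\infty$, take $g(x)=3L\eps\langle x,\mathbf e_1\rangle$. For $\beta<\infty$, fix a smooth $\psi$ supported in the unit ball with $\nabla\psi(0)=\mathbf e_1$, and take
$$
g(x)=3L\eps\,K\rho\;\psi\big(x/(K\rho)\big).
$$
Its Hessian has norm at most $C/K$, and its Taylor remainder of degree $\ell$ is at most $CK^{1-\beta}\|z\|^\beta$, with $C$ independent of $K$. We fix a sufficiently large constant $K$. In both cases $\|\nabla f_1(0)\|=3L\eps$, so the minimizer of $f_1$ has norm between $3\eps$ and $3L\eps/\mu$. For small $\eps$, both functions satisfy Assumption~\ref{as1}, and an $\eps$-accurate output distinguishes them.

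Consider any query $x\ne y$. Let $T_0,T_1$ be its slopes under $f_0,f_1$, and put $\delta=|T_0-T_1|$ and $t=\max\{|T_0|,|T_1|\}$. Then $\delta\le\sup\|\nabla g\|\le C\eps$.

For $\beta<\infty$ we also have $\delta\le2\sup|g|/\|x-y\|\le C\eps\rho/\|x-y\|$. Moreover, $\delta=0$ unless one of the two points has norm at most $K\rho$. In that case the inequality $|T_0|\le\frac{\mu+L}4\|x+y\|$ gives
\begin{equation}\label{tbound}
t\le C(\rho+\|x-y\|),
\end{equation}
and so $t\delta\le C\eps\rho$. Thus $\min\{t,\Delta\}\,\delta\le C\eps\rho$ for every $\beta$, including $\beta=\infty$.

Split the interval between $T_0$ and $T_1$ at zero, reflect its negative part, and discard what lies beyond $\Delta$. This leaves at most two intervals, each $C\eps$-admissible. For $0\le a<b$ we have $G\le1/2$ on $[a,b]$, and hence $\sqrt{1-G(b)}-\sqrt{1-G(a)}\le\Gamma(a,b)$. Using $G(-s)=1-G(s)$, the triangle inequality and Lemma~\ref{l1}(c), we conclude that the two laws of the answer have Hellinger affinity at least $1-C\omega(\eps)^2$. For small $\eps$ this is at least $1/2$.

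Condition on the random seed and sum over the answers from last to first. The two laws of the seed and the $n$ answers then have affinity at least $(1-C\omega(\eps)^2)^n$. By Le Cam's inequality $\int\min\{dP,dQ\}\ge\frac12(\int\sqrt{dP\,dQ})^2$,
$$
2p\ge\tfrac12\big(1-C\omega(\eps)^2\big)^{2n}.
$$
For $p\le1/8$ this gives $n\ge c\,\omega(\eps)^{-2}\log(1/p)$. \qed

\subsection{Proof of Theorem~\ref{t2}}

Write $\rho=\rho(\eps)$, so that $\eps\rho=\eps^{1/(1-1/\beta)}$.

(i) We have $G(t)\asymp(\Delta_0-t)^\kappa$ and $|(\sqrt G)'(t)|\asymp(\Delta_0-t)^{\kappa/2-1}$ on $(0,\Delta_0)$. Hence $\sqrt G$ is Lipschitz on $[0,\Delta_0/2]$ and H\"older with exponent $\min\{1,\kappa/2\}$ on $[0,\infty)$. An admissible interval not contained in $[0,\Delta_0/2]$ has length at most $C\eps\rho$. Thus $\omega(\eps)\le C\max\{\eps,(\eps\rho)^{\kappa/2}\}$. The intervals $[0,\eps]$ and $[\Delta_0-c\eps\rho,\Delta_0]$ give the reverse inequality. Theorem~\ref{t1} completes the proof.

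(ii) By Lemma~\ref{l1}(a), there is a constant $t_0>0$ with $G(2t_0)\ge1/4$. Let $\eps\le t_0$, and let $[a,b]$ be $\eps$-admissible with length $\delta$.

Suppose first that $b\le2t_0$. Then $\Gamma(a,b)\le G(a)-G(b)$. For $d\ge3$ this is at most $C\eps$. For $d=2$, Lemma~\ref{l1}(a) and (b) bound it by $C\sqrt{b\delta}\le C(\eps\rho)^{1/4}$.

Suppose next that $b>2t_0$. Then $a>t_0$ and $\delta\le C\eps\rho$. Let $G_\circ$ be the function $G$ of the uniform law on the unit sphere, so that $G(t)=\E G_\circ(t/\|\xi\|)$. The triangle inequality in $L^2$ gives
$$
\Gamma(a,b)^2\le\E\Big(\sqrt{G_\circ(a/\|\xi\|)}-\sqrt{G_\circ(b/\|\xi\|)}\Big)^2\le C(\delta/t_0)^{\min\{2,(d-1)/2\}}.
$$
Here we used the H\"older bound from (i) and the fact that the integrand vanishes when $\|\xi\|\le t_0$.

In both cases $\Gamma(a,b)^2\le C\max\{\eps^2,(\eps\rho)^{(d-1)/2}\}$, and Theorem~\ref{t1} gives (ii).

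Finally, $q((d-1)/2)<2$ is equivalent to $d<5-4/\beta$. The last two claims follow from (i) for the sphere, from (ii), and from $\omega(\eps)\ge c\eps$. \qed

\subsection{Proof of Theorem~\ref{t3}}

\subsubsection{Adaptation to the noise law}

\textbf{Dyadic levels suffice.} We first show that, for each $\tau\le1$, some $\tau$-admissible interval satisfies
\begin{equation}\label{dyadic}
G(a_*)=2^{-j}\ \text{ for an integer }j\ge1,\qquad\Gamma(a_*,b_*)\ge c\,\omega(\tau).
\end{equation}
For $d\ge3$, take an admissible $[a,b]$ with $\Gamma(a,b)\ge\omega(\tau)/2$. Translate it to the left until $G(a)$ first equals a power of $1/2$. It stays admissible, $G(a)$ at most doubles, and $G(a)-G(b)$ does not decrease, by convexity. So $\Gamma$ decreases by a factor of at most $2\sqrt2$.

For a law with an edge, the proof of Theorem~\ref{t2}(i) shows that $\omega$ is attained up to a constant by an interval $[0,b]$ or $[a,\Delta_0]$. The first has $G(0)=1/2$. In the second, move $a$ to the right until $G(a)$ is a power of $1/2$. This loses a factor of at most $\sqrt2$.

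\textbf{The method.} We run the descent from the proof of Theorem~\ref{t1}. Before each sign test with $\tau\le1$, we search for an interval satisfying \eqref{req}. Put $T(s)=T(x,x+s\mathbf e_1)$ and $s_0=32A\tau/\mu$. By \eqref{ray}, $T$ has slope in $[\mu/2,L/2]$, and $\mu s/4\le T(s)\le Ls$ for $s\ge s_0$. Form a grid from $s_0$, with mesh
$$
\nu=\tau^2\min\{c_0/(4L),1/\mu\}\min\{1,1/\Delta\},
$$
up to the first point that exceeds both $s_0$ and $4\Delta/\mu$. At this last point $T\ge\Delta$.

For $\zeta=\frac12,\frac14,\dots$, as long as $\zeta\ge\tau$, and for each integer $j\ge1$ with $2^{-j/2}\ge4\zeta$, do the following. Define $t_0<t_1<t_2<t_3$ by $\sqrt{G(t_i)}=2^{-j/2}-i\zeta$. These points are unknown, but the interval test for each $[t_i,t_{i+1}]$ can be run, and it has $\Gamma=\zeta$.
\begin{enumerate}
\item Apply the test for $[t_0,t_1]$ at the two ends of the grid. Unless the left end reports ``$<$'' and the right end reports ``$>$'', discard $(\zeta,j)$. Otherwise binary search gives a grid point $s'$ with reports $T(s')<t_1$ and $T(s'+\nu)>t_0$.
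\item Do the same for $[t_2,t_3]$, obtaining $s''$ with reports $T(s''-\nu)<t_3$ and $T(s'')>t_2$.
\item Set $\hat b=\mu s'/4$ and define $\delta$ as in \eqref{req}. Accept if $s''\le2s'$ and $L(s''-s')\le\delta$.
\end{enumerate}
At the first acceptance, run the anchored test with $[a,b]=[t_1,t_2]$, using the variant stated after the proof of Lemma~\ref{l2}. If nothing is accepted, run the direct test. No step uses anything about the noise except $\Delta$.

Since $\hat b\le C$ and $\delta\ge c\tau^2$, the whole run contains at most $C\log^4(1/\eps)$ interval tests and direct tests. Divide $p$ equally among them, and assume from now on that none fails.

\textbf{Correctness.} At an acceptance, $T(s')<t_1<t_2<T(s'')$. Hence
$$
8A\tau\le\hat b\le t_2\le Ls''\le\chi\hat b,\qquad t_2-t_1\le L(s''-s')\le\delta .
$$
So \eqref{req} holds, and all signs are acceptable.

\textbf{Cost.} Let $c_2=\min\{1,c_0\mu/(4L)\}$. By \eqref{dyadic} and Lemma~\ref{l1}(c), there is a $c_2\tau$-admissible $[a_*,b_*]$ with $G(a_*)=2^{-j}$ and $\Gamma_*:=\Gamma(a_*,b_*)\ge c\,\omega(\tau)$. We claim that every $\zeta$ used is at least $c\,\omega(\tau)$, and that the direct test is reached only if $\omega(\tau)\le C\tau$.

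If $a_*<Ls_0$ or $\Gamma_*<8\tau$, then $\omega(\tau)\le C\tau$ by Lemma~\ref{l1}(a), and the claim holds. Otherwise consider this $j$ and the dyadic $\zeta\in(\Gamma_*/8,\Gamma_*/4]$. This pair is on the list, and $T(s_0)\le a_*=t_0<t_3<b_*$. If it is reached, the true reports at the ends of the grid are the required ones. Then $\hat b\le b_*\le\Delta$ and
$$
s''-s'\le2\nu+2(b_*-a_*)/\mu .
$$
By the choice of $\nu$ and $c_2$, each term on the right is at most $\delta/(2L)$ and at most $2\tau/\mu$. As $4\tau/\mu\le s_0\le s'$, the pair is accepted. This proves the claim.

Each value of $\zeta$ uses at most $C\log^2(1/\eps)$ interval tests, and so does the anchored test. Summing over the dyadic values of $\zeta$, one sign costs at most $C\omega(\tau)^{-2}\log^2(1/\eps)\log(\log(1/\eps)/p)$. The costs of the stages sum geometrically, as before. \qed

\subsubsection{Failure of adaptation in the plane}

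Let $m=\lceil\eps^{-2/5}\rceil$, $r_i=1+i/m$ and $J_i=[r_i,r_i+m^{-2}]\subset[1,3]$ for $i=1,\dots,m$. Let $P_*$ be the planar projection of the uniform law on the sphere of radius $4$ in $\R^5$. It has an edge of order $2$.

Define $P_0$ as a mixture. It gives weight $1/2$ to $P_*$ and, for each $i$, weight $1/(2m)$ to the rotation invariant law with radius uniform on $J_i$. Obtain $P_i$ from $P_0$ by replacing the $i$-th component with the uniform law on the circle of radius $r_i$. All these laws have $\alpha$ bounded by an absolute constant. Denote their functions $G$ by $G_*,G_0,G_i$. Our family is $P_1,\dots,P_m$.

Under $P_i$, the interval $[r_i-\eps/2,r_i]$ is $\eps$-admissible. On it $G_i$ drops by at least $F_{r_i}(r_i-\eps/2)/(2m)\ge c\sqrt\eps/m$. Theorem~\ref{t1} gives $N(\eps,1/16)\le Cm^2/\eps\le C\eps^{-9/5}$.

For $t\ge0$, put $U_i(t)=\int_{J_i}|r-t|^{-1/2}dr$. Always $U_i(t)\le3/m$, and $U_i(t)\le m^{-3/2}j^{-1/2}$ if $\mathrm{dist}(t,J_i)\ge j/m$ with $j\ge1$. The $m$ intervals are spaced $1/m$ apart, so $\sum_iU_i(t)\le C/m$. For $r\ge1$, both $|\partial_tF_r(t)|$ and $|\partial_rF_r(t)|$ are at most $|r-t|^{-1/2}$. Therefore
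$$
|G_0'(t)|\le C+\frac m2\sum_iU_i(t)\le C,\qquad|G_i(t)-G_0(t)|\le\frac{U_i(t)}{2m}.
$$
On $[0,3]$ the functions $G_0,G_i$ lie in $[G_*(3)/2,\,1/2]$. Beyond $3$ they all equal $G_*/2$. This has two consequences.

First, $\sqrt{G_0}$ is $C$-Lipschitz on $[0,\infty)$. By Theorem~\ref{t1}, $N(\eps,1/8)\ge c\eps^{-2}$ under $P_0$.

Second, for every slope $t\in\R$, bounding the Kullback--Leibler divergence by the chi-square divergence gives
$$
\frac1m\sum_{i=1}^m\mathrm{KL}\big(\mathrm{Ber}(G_0(t))\,\|\,\mathrm{Ber}(G_i(t))\big)\le\frac C{m^3}\sum_iU_i(|t|)^2\le\frac C{m^5}\le C\eps^2 .
$$

Suppose that a method with budget $n$ succeeds with probability $15/16$ for all $f$ and all $P_i$. Fix $f$. By the chain rule and Pinsker's inequality, the total variation distance between its transcripts under $P_0$ and $P_i$, averaged over $i$, is at most $C\eps\sqrt n$. If this bound exceeds $1/16$, then $n\ge c\eps^{-2}$. Otherwise the method succeeds with probability $7/8$ under $P_0$ for every $f$, and again $n\ge c\eps^{-2}$. \qed

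\subsection{Proof of Proposition~\ref{p1}}

Choose $t_0>0$ such that $\sqrt G$ and $\sqrt{1-G}$ are Lipschitz on $[-t_0,t_0]$, and use $f_0,f_1$ from Section~\ref{lower}. Since $\beta<\infty$, we have $\rho(\eps)\to0$. By \eqref{tbound}, if $\gamma_0$ and $\eps$ are small, every allowed query has either $T_0=T_1$ or $|T_0|,|T_1|\le t_0$. Since $|T_0-T_1|\le C\eps$, the two laws of each answer have affinity at least $1-C\eps^2$. The last step of Section~\ref{lower} now gives $n\ge c\eps^{-2}\log(1/p)$. \qed

\end{document}
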